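# A Characterization of the Multivalued Sauer Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haussler and Long extended Sauer's lemma to three notions of shattering for multivalued functions, and asked which other notions obey the same bound. We answer with a necessary and sufficient condition on a single coordinate. For every notion of shattering of this kind, we also determine within a polynomial factor how many vectors a set of given dimension must omit. As an application, we obtain exact bounds in cases where the earlier exact bounds, including the recent one for the DS-dimension, are trivial.

**Contents**

1. Introduction
2. Proofs of the results
3. An application
4. Conclusion

References

## 1. Introduction

Write $[m]=\{1,\dots,m\}$, and for an integer $N\ge1$ write $A_N=\{0,\dots,N\}$. The elements of $A_N$ are called labels. We study sets
$$F\subseteq X=\prod_{i=1}^m A_{N_i}.$$

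A *witness* on $A_N$ is a collection $\psi$ of two or more disjoint nonempty subsets of $A_N$, called its *sides*. Suppose that a witness $\psi_i$ on $A_{N_i}$ is given for each $i\in I\subseteq[m]$. Then $F$ *shatters $I$ with these witnesses* if, however a side $B_i$ of each $\psi_i$ is chosen, some $f\in F$ has $f_i\in B_i$ for all $i\in I$. Every subset of $I$ is then shattered too. The empty index set is shattered exactly when $F\neq\emptyset$.

A *scheme* on $A_N$ is a nonempty set of witnesses. Fix schemes $\bar\Psi=(\Psi_1,\dots,\Psi_m)$, with $\Psi_i$ on $A_{N_i}$. The *dimension* of $F$ is the largest size of a set that $F$ shatters with witnesses $\psi_i\in\Psi_i$, or $-1$ if $F$ is empty. Let $\bar\Psi_{\max}(d)$ be the largest cardinality of a set of dimension at most $d$. When all the schemes equal $\Psi$, we write $\Psi_{\max}(d,m)$.

The dimensions studied by Haussler and Long [HL91] come from the following schemes.

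| dimension | sides of a witness | range |
|---|---|---|
| G (graph) | $\{y\}$ and $A_N-\{y\}$ | $0\le y\le N$ |
| P (pseudo) | $\{0,\dots,y-1\}$ and $\{y,\dots,N\}$ | $1\le y\le N$ |
| GC | $\{0,\dots,y-1\}$ and $\{y\}$ | $1\le y\le N$ |
| Natarajan | $\{y\}$ and $\{z\}$ | $0\le y<z\le N$ |

Put
$$\Phi(d;N_1,\dots,N_m)=\sum_{I\subseteq[m],\,|I|\le d}\ \prod_{i\in I}N_i,\qquad \Phi(d,m,N)=\sum_{i=0}^d\binom mi N^i .$$
Their main theorem, which is Sauer's lemma [Sau72] when every $N_i=1$, reads as follows.

**Theorem 1.1 ([HL91, Theorem 1.2]):** *For the G-, P- and GC-dimensions, and all $0\le d\le m$,*
$$\bar\Psi_{\max}(d)=\Phi(d;N_1,\dots,N_m).$$

More generally, they attach a dimension to any function $\phi(x,y)$ with values in $\{0,1,\star\}$. Its witnesses on $A_N$ have sides $\{x\in A_N:\phi(x,y)=0\}$ and $\{x\in A_N:\phi(x,y)=1\}$, where $y$ runs over the labels for which both sets are nonempty. A function $\gamma(x,y,z)$ gives witnesses in the same way, indexed by pairs $y<z$. In Section 4 of [HL91] they ask which $\phi$ or $\gamma$ give the bound of Theorem 1.1.

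Several partial answers are known. Ben-David, Cesa-Bianchi, Haussler and Long [BCHL95] studied arbitrary schemes of two-sided witnesses. They showed that the dimension characterizes learnability exactly when every two labels are separated by some witness. This condition gives a polynomial bound, but not the bound of Theorem 1.1. For the Natarajan dimension [Nat89], the upper bound of [HL91] has $\binom{N+1}{2}$ in place of $N$, and Fischer and Matoušek [FM01] constructed sets much larger than $\Phi$. On the positive side, Gurvits [Gur97] (see also [SYZ14]) used linear algebra to prove the bound of Theorem 1.1 for families of maps $A_N\to\{0,1\}$ that span the real functions on $A_N$.

Most recently, Hanneke, Meng, Moran and Shaeiri [HMMS26] proved that $|F|\le\Phi(d,m,N)$ whenever $F\subseteq A_N^m$ has DS-dimension at most $d$. This dimension, from [DS14], is the largest $|I|$ for which the projection of $F$ on $I$ contains a *pseudo-cube*. A pseudo-cube is a nonempty set in which each vector has, for each coordinate, a neighbor differing from it in that coordinate alone. The DS-dimension is not defined through a scheme, and we do not claim to subsume their theorem. Section 3 gives sets for which our bound is attained and theirs is trivial.

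We say that a witness *cuts* $Z\subseteq A_N$ if each of its sides intersects $Z$. For a probability distribution $p$ on a scheme, let $p(Z)$ be the probability that a witness drawn from $p$ cuts $Z$. Call a scheme on $A_N$ *balanced* if it carries a distribution $p$ such that
$$p(Z)\ \ge\ \frac{|Z|-1}{N}\qquad\text{for all } Z\subseteq A_N. \tag{1.1}$$
This is a finite system of linear inequalities involving neither $d$ nor $m$. Our main result is that it decides the question.

**Theorem 1.2:**

*(i) If $\Psi_1,\dots,\Psi_m$ are balanced, then for all $0\le d\le m$,*
$$\bar\Psi_{\max}(d)=\Phi(d;N_1,\dots,N_m).$$

*(ii) If a scheme $\Psi$ on $A_N$ is not balanced, then there are $c>0$ and $d_0$, depending only on $\Psi$ and $N$, such that*
$$\Psi_{\max}(d,m)>\Phi(d,m,N)\qquad\text{whenever } d\ge d_0 \text{ and } d<m\le 2^{d^{1/4}}.$$
*If in addition $m\ge 2d$, then $\Psi_{\max}(d,m)\ge e^{cd}\,\Phi(d,m,N)$.*

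**Corollary 1.3:** *A function $\phi$ or $\gamma$ gives the bound of Theorem 1.1 for all $d,m,N_1,\dots,N_m$ if and only if its witnesses on $A_N$ form a balanced scheme for every $N$.*

Proof: If there is no witness on some $A_N$, the bound fails at $d=0$, $m=1$. Otherwise apply Theorem 1.2. □

The earlier sufficient conditions for schemes are all instances of one simple solution of (1.1). Call a scheme *hierarchical* if every $Y\subseteq A_N$ with $|Y|\ge2$ is cut by a two-sided witness whose sides together cover $Y$. In such a scheme, $A_N$ can be broken into singletons by $N$ successive splits. A nonempty set $Z$ is broken into $|Z|$ pieces along the way, so at least $|Z|-1$ of the splits use a witness that cuts $Z$. Choosing one of the $N$ splits uniformly therefore gives (1.1).

The G-, P- and GC-schemes are hierarchical. So is any family of maps $A_N\to\{0,1\}$ that separates the labels, and in particular any spanning family. Balanced schemes that are not hierarchical appear in Section 3.

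Our second result applies to all schemes. Define $\theta(\Psi)$ to be the largest $\theta$ for which some distribution $p$ on $\Psi$ satisfies
$$\theta\,(1-p(Z))\ \le\ 1-\frac{|Z|}{N+1}\qquad\text{for all } Z\subseteq A_N. \tag{1.2}$$
Every witness cuts $A_N$, and no witness cuts a singleton. Hence
$$\frac1{N+1}\le\theta(\Psi)\le\frac N{N+1}.$$
For $\theta=N/(N+1)$, condition (1.2) is (1.1). So equality holds on the right exactly when $\Psi$ is balanced.

Given $\bar\Psi$, let $S$ be a sum of independent $\{0,1\}$-valued random variables with means $\theta(\Psi_1),\dots,\theta(\Psi_m)$, and let
$$\Lambda=\sum_{i=1}^m\ln(1+|\Psi_i|).$$

**Theorem 1.4:** *For all schemes $\Psi_1,\dots,\Psi_m$ and all $0\le d<m$,*
$$\Pr\{S>d\}\ \le\ 1-\frac{\bar\Psi_{\max}(d)}{|X|}\ \le\ 4(m+1)\Lambda\,\Pr\{S>d\}.$$

For a fixed scheme the two estimates differ by a factor $O(m^2)$. The right-hand one is informative when $d$ lies in the upper tail of $S$.

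**Corollary 1.5:** *Fix a scheme $\Psi$ on $A_N$.*

*(i) The least dimension of a set containing at least half of $A_N^m$ is $\theta(\Psi)\,m+O(\sqrt{m\ln m})$.*

*(ii) Let $1\le\ell\le N$. The inequality*
$$\Psi_{\max}(d,m)\le\sum_{i=0}^d\binom mi(N+1-\ell)^i\ell^{\,m-i}$$
*holds for all $0\le d\le m$ if and only if $\theta(\Psi)\ge1-\ell/(N+1)$.*

The sum in (ii) is the bound proved in [HMMS26] for the list version of the DS-dimension. For $\ell=N$ it is the bound of [KM78] [Ste78] (see also [Alo83]), whose scheme has a single witness with all the singletons as sides.

## 2. Proofs of the results

The lower bound in Theorem 1.2(i) comes from the example of [HL91], which works for every scheme.

**Lemma 2.1:** *For all schemes and all $0\le d\le m$, we have $\bar\Psi_{\max}(d)\ge\Phi(d;N_1,\dots,N_m)$.*

Proof: Let $F$ consist of the vectors with at most $d$ nonzero entries, so that $|F|=\Phi(d;N_1,\dots,N_m)$. Every witness has a side omitting $0$. Choosing such sides shows that $F$ shatters no set of more than $d$ indices. □

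For upper bounds we use the induction of [Sau72] [Nat89] [HL91], counting shattered sets as Pajor does [Paj85]. The change is that the witnesses are drawn at random.

**Lemma 2.2:** *For each $i$, let $p_i$ be a distribution on $\Psi_i$, and let $\alpha_i,\beta_i\ge0$ satisfy*
$$|Z|\le\alpha_i+\beta_i\,p_i(Z)\qquad\text{for all nonempty } Z\subseteq A_{N_i}.$$
*Draw $\psi_1,\dots,\psi_m$ independently from $p_1,\dots,p_m$. Let $P(F,I)$ be the probability that $F$ shatters $I$ with these witnesses. Then for every $F\subseteq X$,*
$$|F|\le\sum_{I\subseteq[m]}P(F,I)\prod_{i\in I}\beta_i\prod_{i\in[m]-I}\alpha_i .$$

Proof: We use induction on $m$. For $m=0$, both sides are $1$ if $F$ contains the empty vector and $0$ otherwise.

Let $m\ge1$. For $w\in\prod_{i<m}A_{N_i}$, put $Z_w=\{v:(w,v)\in F\}$. Define
$$F_-=\{w:Z_w\ne\emptyset\},\qquad F_\psi=\{w:\psi\text{ cuts }Z_w\}\quad(\psi\in\Psi_m).$$
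Summing the hypothesis over the nonempty sets $Z_w$ gives
$$|F|\le\alpha_m|F_-|+\beta_m\,\mathbf E\,|F_{\psi_m}|. \tag{2.1}$$

Let $I\subseteq[m-1]$. Clearly $P(F_-,I)=P(F,I)$.

Suppose that $F_\psi$ shatters $I$ with certain witnesses. Each choice of sides on $I$ is realized by some $w\in F_\psi$, and this $w$ extends to a vector of $F$ with last entry in any prescribed side of $\psi$. So $F$ shatters $I\cup\{m\}$ with the same witnesses together with $\psi$. Since $\psi_m$ is independent of the other witnesses,
$$\mathbf E\,P(F_{\psi_m},I)\le P(F,I\cup\{m\}).$$

Now apply the induction hypothesis to $F_-$ and to each $F_\psi$ in (2.1). The first term is at most the part of the required sum over sets omitting $m$. The second is at most the part over sets containing $m$. □

If $F$ has dimension at most $d$, then $P(F,I)=0$ for $|I|>d$. For balanced schemes, (1.1) allows $\alpha_i=1$ and $\beta_i=N_i$. Together with Lemma 2.1, this proves Theorem 1.2(i).

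For arbitrary schemes, write $\theta_i=\theta(\Psi_i)$. By (1.2) we may take
$$\alpha_i=(N_i+1)(1-\theta_i),\qquad \beta_i=(N_i+1)\theta_i .$$
This gives $|F|\le|X|\Pr\{S\le d\}$, the left inequality of Theorem 1.4.

To build large sets, we dualize (1.2) and round the resulting fractional cover. Such rounding is classical [Lov75], as is its use on products [MP71].

**Lemma 2.3:** *Let $m\ge1$ and $0\le r\le D\le m$. There is $K\subseteq X$ with*
$$1-\frac{|K|}{|X|}\le4\Lambda\,\frac{\mathbf E\binom Sr}{\binom Dr}$$
*and the following property. For every $I\subseteq[m]$ of size $D$ and all witnesses $\psi_i\in\Psi_i$, $i\in I$, some $r$-element subset of $I$ is not shattered by $K$ with these witnesses. In particular, $K$ has dimension less than $D$.*

Proof: A witness fails to cut $Z$ exactly when the complement $C$ of $Z$ contains one of its sides. Let $q_\psi$ stand for $\theta$ times the probability of $\psi$ in (1.2). Then $\theta_i$ is the maximum of $\sum_{\psi\in\Psi_i}q_\psi$ over all $q\ge0$ satisfying
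$$\sum_{\psi:\ C\text{ contains a side of }\psi}q_\psi\le\frac{|C|}{N_i+1}\qquad\text{for all } C\subseteq A_{N_i}.$$
By linear programming duality, there are weights $w_i(C)\ge0$ such that
$$\sum_{C:\ C\text{ contains a side of }\psi}w_i(C)\ge1\quad\text{for all }\psi\in\Psi_i,\qquad \sum_Cw_i(C)\frac{|C|}{N_i+1}=\theta_i. \tag{2.2}$$

A *target* is a set $I$ of size $D$ together with witnesses $\psi_i\in\Psi_i$, $i\in I$. There are at most $\prod_i(1+|\Psi_i|)=e^\Lambda$ targets.

A *cylinder* is a set $R\subseteq[m]$ of size $r$ together with sets $C_i\subseteq A_{N_i}$, $i\in R$. Its vectors are the $f\in X$ with $f_i\in C_i$ for all $i\in R$, and its density is the fraction of $X$ that they form. Give it the weight
$$W=\binom Dr^{-1}\prod_{i\in R}w_i(C_i).$$
The cylinder *blocks* a target if $R\subseteq I$ and $C_i$ contains a side of $\psi_i$ for each $i\in R$.

By the first part of (2.2), the cylinders blocking any one target have total weight at least $1$. By the second part, the sum of weight times density over all cylinders is
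$$\mu=\binom Dr^{-1}\sum_{|R|=r}\ \prod_{i\in R}\theta_i=\frac{\mathbf E\binom Sr}{\binom Dr}.$$

Select the cylinders independently, each with probability $\min\{1,2\Lambda W\}$. Fix a target. If some cylinder blocking it has selection probability $1$, it is certainly blocked. Otherwise it remains unblocked with probability $\prod(1-2\Lambda W)\le e^{-2\Lambda}$, where the product is over its blocking cylinders. Since $\Lambda\ge\ln2$, all targets are blocked with probability at least $1-e^{-\Lambda}\ge1/2$.

The expected sum of the densities of the selected cylinders is at most $2\Lambda\mu$. Conditioned on all targets being blocked, it is therefore at most $4\Lambda\mu$. Fix a selection that blocks all targets and has total density at most $4\Lambda\mu$. Let $K$ consist of the vectors lying in no selected cylinder.

Given a target, take a selected cylinder blocking it, and for each $i\in R$ choose a side of $\psi_i$ inside $C_i$. No vector of $K$ realizes this choice, so $R$ is not shattered with these witnesses. □

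The ratio in Lemma 2.3 is the binomial moment bound for $\Pr\{S\ge D\}$ studied in [SSS95]. We need the fact that, for the best $r$, this bound loses little.

**Lemma 2.4:** *For $1\le D\le m$,*
$$\min_{0\le r\le D}\frac{\mathbf E\binom Sr}{\binom Dr}\le(m+1)\Pr\{S\ge D\}.$$

Proof: Call the minimum $\mu$. The numbers $u_j=\Pr\{S=j\}$, $0\le j\le m$, are positive. They are the coefficients of the real-rooted polynomial $\prod_i(1-\theta_i+\theta_ix)$, so by Newton's inequalities they form a log-concave sequence. Put $\lambda=u_{D-1}/u_D$.

If $\lambda\le1$, then $u_0\le\dots\le u_D$, so the largest $u_j$ is attained at some $j\ge D$. Hence $\Pr\{S\ge D\}\ge1/(m+1)$, and $r=0$ suffices.

Suppose that $\lambda>1$. The log-concave sequence $u_j\lambda^j$ has equal terms at $D-1$ and $D$, so it attains its maximum there. Consequently
$$(m+1)u_D\lambda^D\ \ge\ \mathbf E\lambda^S=\sum_{r=0}^m(\lambda-1)^r\,\mathbf E\binom Sr\ \ge\ \mu\sum_{r=0}^D(\lambda-1)^r\binom Dr=\mu\lambda^D .$$
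Thus $\mu\le(m+1)u_D$. □

Lemmas 2.3 and 2.4 with $D=d+1$ give the right inequality of Theorem 1.4.

Below, $\mathrm{Bin}(t,\rho)$ is a binomial random variable. We use Hoeffding's inequality [Hoe63]: it deviates from $t\rho$ by at least $\epsilon t$ in a given direction with probability at most $e^{-2\epsilon^2t}$.

Proof (of Corollary 1.5): Write $\theta=\theta(\Psi)$. If a set of dimension $d$ contains half of $A_N^m$, then $\Pr\{S\le d\}\ge1/2$, which forces $d\ge\theta m-\sqrt m$. Conversely, for $d=\lceil\theta m+2\sqrt{m\ln m}\,\rceil$ we have $\Pr\{S>d\}\le m^{-8}$. For large $m$, Theorem 1.4 then supplies a set of dimension at most $d$ containing half of $A_N^m$. This proves (i).

For (ii), put $\theta'=1-\ell/(N+1)$. The displayed sum equals $(N+1)^m\Pr\{\mathrm{Bin}(m,\theta')\le d\}$. If $\theta\ge\theta'$, the claim follows from the left inequality of Theorem 1.4, the case $d=m$ being trivial. If $\theta<\theta'$, take $d=m-1$ in the right inequality and note that $4(m+1)\Lambda\theta^m<(\theta')^m$ for large $m$. □

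The sets constructed so far fill most of $X$. To treat $m$ much larger than $d$, we spread copies of one such set over many sets of coordinates, in the spirit of the lower bound of [FM01].

**Lemma 2.5:** *Fix a scheme $\Psi$ on $A_N$, and integers $L\ge1$ and $1\le r\le n\le t\le m$. Suppose that $K\subseteq A_N^t$ has the following two properties.*

*(a) Every vector of $K$ has at least $n$ nonzero entries.*

*(b) For every $n$-element set $J\subseteq[t]$ and all witnesses from $\Psi$ on $J$, some $r$-element subset of $J$ is not shattered by $K$ with these witnesses.*

*Then there is $F\subseteq A_N^m$ of dimension less than $n+Lr$ with*
$$|F|\ge\frac{m^{-n/L}}{2L}\cdot\frac{\binom mn}{\binom tn}\,|K| .$$

Proof: Put $x=m^{-n/L}\binom mn/\binom tn$ and $M=\max\{1,\lfloor x\rfloor\}$, so that $M\ge x/2$.

We first find $t$-element sets $T_1,\dots,T_M\subseteq[m]$ such that each $n$-element set lies in $T_j$ for at most $L$ indices $j$. This is trivial if $M=1$. Otherwise $M\le x$ and $m\ge2$, and we choose the $T_j$ independently and uniformly. A given $n$-element set lies in more than $L$ of them with probability at most
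$$\left(M\binom tn\Big/\binom mn\right)^{L+1}\le m^{-n(L+1)/L}<m^{-n}.$$
There are at most $m^n$ such sets, so a suitable choice exists.

Let $K_j$ be a copy of $K$ on the coordinates $T_j$, with zeros elsewhere, and let $F=\bigcup_jK_j$. By (a), each vector lies in at most $L$ of the copies. Hence $|F|\ge M|K|/L$, which gives the stated size.

Now let $|I|=n+Lr$, and fix witnesses on $I$. We find a choice of sides that $F$ does not realize. Start with $J=I$, and repeat the following step as long as some index $j$ not yet treated has $J\subseteq T_j$:

> Use (b) to find an $r$-element set $R\subseteq J$ and sides on $R$ that no vector of $K_j$ realizes. Fix those sides, remove $R$ from $J$, and declare $j$ treated.

To see that this is well defined, suppose that $s\le L$ steps have been made. Then $|J|=n+(L-s)r\ge n$, and $J$ lies in $T_j$ for all $s$ treated indices. If it also lies in an untreated $T_j$, then $s+1\le L$, and (b) applies to any $n$-element subset of $J$. So every step can be carried out, and the process ends after at most $L$ steps.

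On each coordinate of the final $J$, choose a side omitting $0$. Suppose that $f\in K_j$ realizes all the chosen sides. Then $f$ is nonzero throughout $J$, so $J\subseteq T_j$ and $j$ was treated. But the sides fixed at that step are realized by no vector of $K_j$, a contradiction. □

Proof (of Theorem 1.2(ii)): Put $\rho=N/(N+1)$ and $\theta=\theta(\Psi)<\rho$. Since $\theta\ge1/(N+1)$, we have $N\ge2$ and $\rho>1/2$. The function
$$g(x)=\left(\frac\theta\rho\right)^x\left(\frac{1-\theta}{1-\rho}\right)^{1-x}$$
is decreasing, and $g(\rho)<1$ by the strict weighted inequality of the arithmetic and geometric means. Fix $\sigma$ with
$$\max\{\theta,1/2\}<\sigma<\rho\qquad\text{and}\qquad g(\sigma)<1,$$
and put $c=(\rho-\sigma)^2$.

*Case 1: $\sigma m\le d<m$.* For $d<j\le m$,
$$\Pr\{\mathrm{Bin}(m,\theta)=j\}=g(j/m)^m\Pr\{\mathrm{Bin}(m,\rho)=j\}\le g(\sigma)^m\Pr\{\mathrm{Bin}(m,\rho)=j\}.$$
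Also $\Pr\{\mathrm{Bin}(m,\rho)>d\}=1-\Phi(d,m,N)/|X|>0$. Theorem 1.4 therefore gives
$$|X|-\Psi_{\max}(d,m)\le4(m+1)\Lambda\,g(\sigma)^m\,\bigl(|X|-\Phi(d,m,N)\bigr).$$
The factor $4(m+1)\Lambda g(\sigma)^m$ is less than $1$ once $d$, and hence $m$, is large.

*Case 2: $d<\sigma m$ and $m\le2^{d^{1/4}}$.* This includes every admissible $m\ge2d$. All limits below are taken as $d\to\infty$ and are uniform in $m$. Put
$$L=r=\lceil d^{1/3}\rceil,\qquad n=d+1-Lr,\qquad t=\lfloor n/\sigma\rfloor .$$
Then $n/d\to1$ and $n/t\to\sigma$, and $r\le n\le t\le m$ for large $d$. Since $t/d\to1/\sigma>1$, Hoeffding's inequality gives, for large $d$,
$$\frac{\binom tnN^n}{(N+1)^t}\le\Pr\{\mathrm{Bin}(t,\rho)\le n\}\le e^{-2cd}. \tag{2.3}$$

Apply Lemma 2.3 on $t$ coordinates with $D=n$. The resulting set has property (b) of Lemma 2.5. The fraction of $A_N^t$ that it omits is at most
$$4t\ln(1+|\Psi|)\,\frac{\theta^r\binom tr}{\binom nr}\le4t\ln(1+|\Psi|)\left(\frac{\theta t}{n-r}\right)^r.$$
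This tends to $0$, because $\theta t/(n-r)\to\theta/\sigma<1$ and $r\ge d^{1/3}$.

Delete the vectors with fewer than $n$ nonzero entries. By (2.3), they form a vanishing fraction of $A_N^t$. For large $d$ we are left with a set $K$ satisfying (a), (b) and $|K|\ge(N+1)^t/2$. Lemma 2.5 and (2.3) now give a set $F$ of dimension at most $d$ with
$$|F|\ge\frac{m^{-n/L}}{4L}\,e^{2cd}\binom mnN^n .$$

The terms $\binom miN^i$ are nondecreasing for $i\le\rho(m+1)$, and $d<\rho m$. Each term is at most $mN$ times the preceding one. Therefore
$$\Phi(d,m,N)\le(d+1)\binom mdN^d\le(d+1)(mN)^{Lr}\binom mnN^n .$$
Combining the last two displays and using $\ln m\le d^{1/4}$, we obtain
$$\ln\frac{|F|}{\Phi(d,m,N)}\ge2cd-\left(\frac nL+Lr\right)\ln(mN)-\ln\bigl(4L(d+1)\bigr)=2cd-O(d^{11/12}).$$
This exceeds $cd$ for large $d$. □

## 3. An application

We apply the criterion to the question of how much of the alphabet a witness must cover. A witness for the G-dimension covers all of it, while a witness for the Natarajan dimension covers two labels.

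For positive integers $a,b$ with $a+b\le N+1$, let the *$(a,b)$-scheme* consist of all two-sided witnesses whose sides have sizes $a$ and $b$. The G-scheme is the case $(1,N)$, and the Natarajan scheme is the case $(1,1)$.

**Lemma 3.1:** *Let $p$ be uniform on the $(a,b)$-scheme, and put $\kappa=\min\{1,2ab/(N+1)\}$. Then $p(Z)\ge\kappa(|Z|-1)/N$ for all $Z\subseteq A_N$.*

Proof: Put $k=N+1$ and $s=k-a-b$. Fix disjoint sets $U,V$ of sizes $a,b$. By symmetry, if $|Z|=z$, then $p(Z)$ is the probability $p_z$ that a uniformly random $z$-element set meets both $U$ and $V$.

Let $1\le z<k$. Let $q_U$, $q_V$ and $q_0$ be the probabilities that this random set meets only $U$, only $V$, and neither. Put
$$h=\frac{\binom s{z-1}}{z\binom kz}=\frac{\binom s{z-1}}{k\binom{k-1}{z-1}}\le\frac1k .$$
Counting the sets with exactly one element in $U\cup V$ gives $q_U\ge ah$ and $q_V\ge bh$. Since $z\binom sz\le s\binom s{z-1}$, we also have $q_0\le sh$.

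Adding a random new element to the set shows that $(k-z)(p_{z+1}-p_z)=bq_U+aq_V$. As $p_z=1-q_U-q_V-q_0$, it follows that
$$
\begin{aligned}
(k-z)(p_{z+1}-p_z)+p_z&=1+(b-1)q_U+(a-1)q_V-q_0\\
&\ge1+(2ab-k)h\ \ge\ \kappa .
\end{aligned}
$$
So if $p_z\ge\kappa(z-1)/(k-1)$, then
$$p_{z+1}\ge\frac{(k-z-1)p_z+\kappa}{k-z}\ge\frac{\kappa z}{k-1}.$$
Induction from $p_1=0$ finishes the proof. □

**Theorem 3.2:** *If $F\subseteq A_N^m$ has dimension at most $d$ for the $(a,b)$-scheme, then*
$$|F|\le\sum_{i=0}^d\binom mi\max\left\{N,\ \frac1{ab}\binom{N+1}2\right\}^i .$$
*The bound $|F|\le\Phi(d,m,N)$ holds for all such $F$, $d$ and $m$ if and only if $2ab\ge N+1$.*

Proof: Lemma 3.1 allows $\alpha_i=1$ and $\beta_i=N/\kappa$ in Lemma 2.2. This gives the inequality, which reduces to $|F|\le\Phi(d,m,N)$ when $2ab\ge N+1$.

Conversely, each witness cuts exactly $ab$ two-element sets. Summing (1.1) over these sets shows that the scheme can be balanced only if $ab\ge\binom{N+1}2/N=(N+1)/2$. Now apply Theorem 1.2(ii). □

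The upper bounds of [HL91] for the G-dimension and the Natarajan dimension on $A_N^m$ are thus two cases of one inequality. Two sides of about $\sqrt{N/2}$ labels each already give the exact bound.

These schemes also show that $d_0$ in Theorem 1.2(ii) must depend on the scheme. Let $a\ge2^d$ and $N+1>2a^2$, so that the $(a,a)$-scheme is not balanced. If $F$ G-shatters $d+1$ indices, then $2^{d+1}$ of its vectors already do so. In each of these coordinates they use at most $2^d$ labels on each side, and these two sets of labels can be enlarged to disjoint sets of size $a$. Hence $(a,a)$-dimension at most $d$ implies G-dimension at most $d$, and the bound $\Phi(d,m,N)$ holds for this $d$ and every $m$.

Next we solve (1.1) for all functions $\phi$ that, like those defining the G- and GC-dimensions, take the value $1$ exactly on the diagonal.

**Theorem 3.3:** *Suppose that $\phi(x,y)=1$ if and only if $x=y$, and write $y\to x$ when $\phi(x,y)=0$. The witnesses of $\phi$ on $A_N$ form a balanced scheme if and only if both of the following hold.*

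*(a) For all distinct $x,y\in A_N$, we have $x\to y$ or $y\to x$.*

*(b) Some $y_0\in A_N$ satisfies $x\to y_0$ for all $x\in A_N-\{y_0\}$.*

Proof: The witness of $y$ cuts $Z$ exactly when $y\in Z$ and $y\to x$ for some $x\in Z$.

Assume (a) and (b), and choose $y\ne y_0$ uniformly. If $y_0\in Z$, the witness of every other member of $Z$ cuts $Z$. If $y_0\notin Z$, then by (a) at most one member of $Z$ has no arrow into $Z$. In both cases (1.1) holds.

Conversely, suppose that (1.1) holds, and regard $p$ as a distribution on the labels $y$. Every pair is cut with positive probability, which gives (a). Some label $y_0$ has probability at most $1/(N+1)$. The pair $\{x,y_0\}$ must be cut with probability at least $1/N$, and only the witnesses of $x$ and $y_0$ can cut it. So the witness of $x$ does, and $x\to y_0$. □

The GC-dimension is the case of the transitive tournament. By Theorem 3.3, it can be replaced by any tournament in which all arrows at $0$ point to $0$. The smallest new case already lies beyond the earlier theorems.

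**Theorem 3.4:** *Let $N=3$, and let $\Psi$ consist of the witnesses*
$$\{\{1\},\{0,2\}\},\qquad\{\{2\},\{0,3\}\},\qquad\{\{3\},\{0,1\}\}.$$
*Then $\Psi_{\max}(d,m)=\Phi(d,m,3)$ for all $0\le d\le m$. If $m$ is even and $m\ge2d$, this maximum is attained by a set whose DS-dimension, and whose dimension for every hierarchical scheme, is at least $2d$.*

Proof: The arrows are $1\to2\to3\to1$ and $y\to0$ for $y\ne0$. The first assertion follows from Theorems 3.3 and 1.2(i).

Let $H=\{(x,y)\in\{1,2,3\}^2:x\ne y\}$. Give $(0,0)$ level $0$, the six elements of $H$ level $1$, and the other nine elements of $A_3^2$ level $2$. Divide the coordinates into $m/2$ pairs, and let $F$ consist of the vectors whose levels sum to at most $d$. Since
$$(1+6z+9z^2)^{m/2}=(1+3z)^m,$$
we have $|F|=\Phi(d,m,3)$.

Fix $I$ and witnesses on $I$. In each pair we choose sides forcing the level to be at least the number of its coordinates in $I$. If one coordinate is in $I$, take the singleton side, which excludes $(0,0)$. If both are, let their singleton sides be $\{y\}$ and $\{y'\}$, and choose as follows.

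- If $y=y'$, take $\{y\}\times\{y\}$.
- If $y\to y'$, take $\{0,y'\}\times\{y'\}$.
- If $y'\to y$, take $\{y\}\times\{0,y\}$.

Each of these products contains only elements of level $2$. A vector realizing all the chosen sides has total level at least $|I|$, so $F$ has $\Psi$-dimension at most $d$.

The projection of $F$ on the first $d$ pairs contains $H^d$, which is a pseudo-cube on $2d$ coordinates. So the DS-dimension is at least $2d$.

Finally, a hierarchical scheme induces a hierarchical scheme on the labels $\{1,2,3\}$, by intersecting sides with this set. Since $|H|=6>5=\Phi(1,2,2)$, Theorem 1.2(i) shows that $H$ shatters both of its coordinates. Hence $H^d$ shatters all $2d$ of its coordinates. □

For comparison, take $m=2d$. Theorem 1.1, the theorem of Gurvits and the DS-bound of [HMMS26] then give only $|F|\le4^m$ for this set. The Natarajan bound of [HL91] has $6^i$ in place of $3^i$. Theorem 1.2 gives the exact cardinality, which is at most $(2\sqrt3)^m$.

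## 4. Conclusion

The bound of Haussler and Long holds for a scheme precisely when a random witness can be made to cut every set $Z$ of labels with probability at least $(|Z|-1)/N$. This answers their question about the functions $\phi$ and $\gamma$. When the condition fails, the bound fails by a factor exponential in $d$. The same linear program determines, to first order and for every scheme, the dimension forced on a set that contains half of all vectors.

Several questions remain. For an unbalanced scheme, we have not determined the asymptotics of $\Psi_{\max}(d,m)$ when $d$ is fixed and $m\to\infty$. In particular, the exact bound for the Natarajan dimension is still open. We also do not know how far the factor $4(m+1)\Lambda$ in Theorem 1.4 can be reduced. Finally, it would be interesting to know whether, for a balanced scheme, more than $\Phi(d,m,N)$ vectors always force a single set of $d+1$ indices that is both shattered and carries a pseudo-cube. That would combine Theorem 1.2(i) with the DS-bound of [HMMS26].
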